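# Market Research without Names or Lotteries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a broker who intermediates between $n$ single-unit buyers and sellers whose values and costs are independent draws from two unknown distributions on $[0,1]$. The optimal mechanism may have to ration, and existing adaptive mechanisms do this by using the traders' names or a lottery. We ask whether either is needed when we insist on dominant strategies, ex post individual rationality and exact market clearing. First, we construct a deterministic, anonymous mechanism whose expected profit is within $O(\sqrt n)$ of the known-distribution optimum whenever the densities are positive and Lipschitz. No hazard rate condition is required, and the order $\sqrt n$ cannot be improved in general. Second, we show that such convergence cannot be uniform over all positive densities. Up to $o(n)$, deterministic, anonymous mechanisms can uniformly guarantee exactly one half of the optimal profit. With names or lotteries they can guarantee all of it.

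## 1 Introduction

Consider a dealer in used bicycles. A few collectors would pay a great deal for one and many commuters would pay a little. The owners who are willing to sell cheaply can supply all the collectors but only some of the commuters. The dealer may do best by offering a bicycle for sure at a high price and a chance of one at a low price. This is the ironing of Myerson [17]. Now suppose she does not know demand or supply. Suppose also that her customers want to check the outcome from the published bids and will not tolerate favoritism. She can then neither toss coins nor look at names. How much does she lose?

Baliga and Vohra [4] show that ignorance alone costs nothing per capita in a large market. Their monopolist quotes each buyer the price that is optimal against the other bids, as in Segal [21], and this procedure needs neither names nor coins. Their broker is less fortunate. They observe that the analogous leave-one-out procedure can be manipulated, so they divide the traders into two markets and use each to estimate the other. When ironing is required, they also ration by lottery. Later work on sampling, such as Roughgarden and Schrijvers [20], likewise irons using data from outside the market being served.

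One way to keep the market together is to learn only from traders who have dropped out. Loertscher and Marx [16] construct asymptotically optimal clock auctions in this way. In the symmetric setting such an auction serves the highest bids on each side, so it cannot collect the gain from ironing (Remark 1).

A second approach is to remove the coins from a randomized mechanism. Aggarwal et al. [1] do so for digital goods, but they use names. Indeed, Goldberg et al. [10] show that symmetric deterministic auctions perform badly on worst-case profiles. Chen et al. [6] remove lotteries under Bayesian incentive compatibility, and Liu et al. [15] show that the corresponding equivalence fails for dominant strategies. The main obstacle for us is a theorem of Ashlagi and Serizawa [2]. When a fixed number of objects must be allocated at nonnegative prices, the Vickrey rule is the only deterministic rule that is strategy-proof, individually rational and anonymous in welfare. So a seller with a fixed stock cannot ration at all.

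We present two results. The first is that a broker can ration. One deterministic, anonymous mechanism attains the ironed optimum, at the optimal rate, for all positive Lipschitz densities. The second is that names and lotteries nevertheless have a value. Without them, the best guarantee that holds uniformly over distributions falls from one to exactly one half.

The construction has three parts. Each trader's "lottery ticket" is read from the trailing digits of the sum of the other bids on his side. Such tickets do not produce exactly the right number of winners, so the opposite side of the market absorbs the error. This does not disturb incentives, because prices are estimated only from widely spaced order statistics that the error never reaches. Finally, at profiles where the tickets are badly distributed, the mechanism shifts gradually toward serving the highest bids. The market then clears at every profile.

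Several ingredients are borrowed. Addition modulo one is the device behind jointly controlled lotteries [3], and Gonczarowski and Nisan [11] extract random bits from samples. Ironing the empirical revenue curve comes from Devanur, Hartline and Yan [8], and statistics that one bidder can hardly move come from Goldberg and Hartline [9]. Our use of Ramsey's theorem follows its use for stopping rules by Correa et al. [7].

## 2 Markets with a Broker

There are $M=\tau M_0$ buyers and $N=\tau N_0$ sellers, and $n=M+N$. Each trades at most one unit. Values and costs are independent draws from distributions $F$ and $H$ with positive densities on $[0,1]$.

It is convenient to treat the two sides alike. A buyer's *bid* is his reported value, and a seller's bid is one minus his reported cost. Side $\sigma\in\{B,S\}$ has $n_\sigma$ traders, whose true bids $v_i$ have distribution $G_\sigma$. Let $X_i\in\{0,1\}$ indicate whether $i$ trades. A buyer's *charge* is his payment, and a seller's charge is $X_i$ minus the money he receives. Every trader's payoff is then $v_iX_i$ minus his charge. The broker's profit is the sum of the charges minus the number of trades.

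We call a (measurable) mechanism *truthful* if honest bidding is a dominant strategy, it is ex post individually rational, and equally many buyers and sellers trade at every profile. It is *anonymous* if relabelling the traders on either side relabels their payoffs at every profile, and relabels the entire outcome at every profile without ties. A deterministic rule must sometimes separate identical bids, but under this definition it may do so only between traders who are indifferent.

We use the standard description of such mechanisms [17]. Suppose a deterministic, market-clearing rule makes $X_i$ nondecreasing in $v_i$. Let the *threshold* $t_i$ be the infimum of the bids with which $i$ trades, or $1$ if there are none. Charging $t_iX_i$ makes the rule truthful, and the expected charge is $E[t_i(1-G_\sigma(t_i))]$. Conversely, every deterministic truthful mechanism has such thresholds and charges at most $t_iX_i$. Under a randomized mechanism each trader faces a lottery over thresholds.

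Let $\Pi^*$ be the maximal expected profit when $F$ and $H$ are known. Here we allow names, lotteries, Bayesian incentive compatibility and interim individual rationality. Define
$$P_\sigma(s)=G_\sigma^{-1}(1-s),\qquad R_\sigma(s)=sP_\sigma(s),\qquad \pi_\sigma(\lambda)=\max_{0\le s\le1}\{R_\sigma(s)-\lambda s\},$$
and
$$V=\min_{\lambda_B+\lambda_S=1}\sum_\sigma n_\sigma\pi_\sigma(\lambda_\sigma),\qquad U=\max_{0\le Q\le\min(M,N)}Q\,[P_B(Q/M)+P_S(Q/N)-1].$$
Thus $U$ is the large-market profit from the best single bid-ask spread. Since $\pi_\sigma$ is nonincreasing and vanishes on $[1,\infty)$, the minimum is attained with $\lambda_B,\lambda_S\in[0,1]$. We fix such a pair.

The following benchmark is essentially known (see [5], [8] and [18]). We include a proof because we need its construction.

**Theorem 1** *We have $V-\sqrt n\le\Pi^*\le V$ and $U\ge V/2$.*

**Proof:** An incentive compatible interim allocation is a lottery over prices. So a trader's expected charge, less $\lambda_\sigma$ times his probability of trade, is at most $\pi_\sigma(\lambda_\sigma)$. Summing and using market clearing gives $\Pi^*\le V$.

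For each side, take the convex hull of the maximizers of $R_\sigma(s)-\lambda_\sigma s$ and multiply it by $n_\sigma$. The first-order condition for the minimum says that these two intervals intersect. Their smallest common point $Q$ is an endpoint of one of them. Hence there are random maximizers $s_B$ and $s_S$, one constant and the other taking at most two values, such that
$$n_\sigma Es_\sigma=Q,\qquad V=\sum_\sigma n_\sigma ER_\sigma(s_\sigma)-Q.\tag{1}$$
Offer each trader an independent draw of the price $P_\sigma(s_\sigma)$ and ration the long side at random. The expected absolute imbalance is at most $\sqrt n$, so $\Pi^*\ge V-\sqrt n$.

Finally, suppose $s_S$ is constant and $Ms_B$ takes the values $Q_1\le Q\le Q_2$ with probabilities $1-\rho$ and $\rho$. With $w=P_S(Q/N)-1$,
$$V=(1-\rho)Q_1[P_B(Q_1/M)+w]+\rho Q_2[P_B(Q_2/M)+w].$$
The first term is at most $U$ because $w\le P_S(Q_1/N)-1$. The second is at most $U$ because $\rho Q_2\le Q$ and $P_B(Q_2/M)\le P_B(Q/M)$. ∎

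## 3 Rationing without Lotteries

Let $\mathcal D(K)$ be the set of distributions on $[0,1]$ whose densities are at least $1/K$ and are $K$-Lipschitz. After rescaling, every distribution allowed in the broker's model of [4] belongs to some $\mathcal D(K)$. Our mechanism does not depend on $K$. Its parameters are
$$d=\lceil n^{2/3}\rceil,\qquad r=7d,\qquad g=2r+1,\qquad J_\sigma=\max\{0,\lfloor n_\sigma/g\rfloor-1\}.$$

First, the broker makes a *plan*. On each side she ranks the bids from the highest down, breaking ties by index. For $1\le k\le J_\sigma$, the trader of rank $kg$ is the $k$th *marker*, and his bid is $a_k^\sigma$. *Block* $k$ consists of ranks $kg-r,\dots,kg+r$, and block $0$ consists of ranks $1,\dots,r$.

Let $A_\sigma$ be the least concave function on $[0,J_\sigma]$ lying weakly above $(0,0)$ and the points $(k,ka_k^\sigma)$. Its *corners* are $0$, $J_\sigma$ and the points where its slope changes. Let $q$ be the smallest maximizer of
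$$A_B(q)+A_S(q)-q,\qquad 0\le q\le\min(J_B,J_S).$$
Then $q$ is a corner on at least one side. Let $\xi_\sigma$ be a random variable with mean $q$ supported on the two corners of $A_\sigma$ adjacent to $q$, with $\xi_\sigma=q$ if $q$ is itself a corner. Set $x_k^\sigma=\Pr(\xi_\sigma\ge k)$. These variables are only a way of describing the numbers $x_k^\sigma$; nothing is drawn.

By construction, the plan maximizes
$$\sum_\sigma E[\xi_\sigma a^\sigma_{\xi_\sigma}]-q\tag{2}$$
among all pairs of lotteries on $\{0,\dots,J_\sigma\}$ with a common mean $q$. We drop $\sigma$ when only one side is involved.

Second, she issues *tickets*. Write $\{y\}$ for the fractional part of $y$, regarded as a point on a circle of length one. Let $v_{-i}$ be the other bids on $i$'s own side. His ticket is
$$u_i=\Big\{n\sum_{j\ne i}v_j\Big\}\in[0,1),$$
where the sum is over that side. The *discrepancy* of a list of bids is
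$$\Delta=\sup_{T,W}\Big|\#\{j\in T:\{nv_j\}\in W\}-|T|\,|W|\Big|,$$
where $T$ ranges over runs of consecutive entries in the sorted list and $W$ over arcs of the circle. Let
$$\beta_i=\min\{1,\max\{0,\Delta(v_{-i})/d-1\}\}.$$

Third, she executes trades. If $q=0$, nobody is selected and nobody trades. Otherwise, a trader $i$ in block $k$ is *selected* if
$$u_i<(1-\beta_i)\,x_k+\beta_i\,\mathbf 1\{k\le q\}.\tag{3}$$
Traders in no block are not selected. On a side where $q$ is a corner, (3) selects exactly the $qg+r$ highest ranks.

If $q$ is a corner on both sides, the selected traders trade. Otherwise, call the side on which $q$ is not a corner the *rationed* side. Its selected traders trade. If there are $D$ of them, the $D$ highest ranks on the other, *absorbing*, side also trade. Everyone who trades is charged his threshold.

**Theorem 2** *This mechanism is deterministic, anonymous and truthful. If $F,H\in\mathcal D(K)$, its expected profit is at least $\Pi^*-C\sqrt n$, where $C$ depends only on $K$, $M_0$ and $N_0$.*

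**Proof:** We establish feasibility, then incentives, then the profit bound.

*Step 1: At every profile with a rationed side,*
$$qg\le D\le qg+2r.\tag{4}$$

Let $k_-<q<k_+$ be the adjacent corners and put $\rho=(q-k_-)/(k_+-k_-)$. All traders in blocks up to $k_-$ are selected, and none beyond $k_+$. The remaining blocks form two runs, $(k_-,q]$ and $(q,k_+]$. If all traders had the same weight $\beta$, the right side of (3) would equal $(1-\beta)\rho+\beta$ on the first run and $(1-\beta)\rho$ on the second. For every $\beta$, these levels sum over the traders in the two runs to $g(q-k_-)$. So the levels of all traders would sum to $qg+r$.

Let $\Delta$ be the discrepancy of the entire side, and define $\beta$ from it as $\beta_i$ is defined from $\Delta(v_{-i})$. Deleting one bid changes the discrepancy by at most one, so $|\beta_i-\beta|\le1/d$. If $\Delta\ge2d+1$, every $\beta_i$ equals one and $D=qg+r$.

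Suppose instead that $\Delta<2d+1$. Since $u_i=\{n\sum_jv_j-nv_i\}$, the condition $u_i<z$ says that $\{nv_i\}$ lies in an arc of length $z$, and this arc is the same for all $i$. Compare each trader's level with the common level of his run, raised or lowered by $1/d$. This gives
$$|D-(qg+r)|\le2\Delta+n/d\le4d+2+d\le r,$$
which proves (4).

As $qg+2r<(q+1)g$, the absorbing side has enough traders and the market clears. Moreover, its $k$th marker trades exactly when $k\le q$. Hence *on either side, a marker trades if and only if he is selected.*

*Step 2: Raising $a_k$ weakly raises both $x_k$ and $\mathbf 1\{k\le q\}$.*

Use primes for the new plan. If $k$ is not a corner of $A'$, then $A'=A$ and nothing changes. Otherwise, let $j$ be the preceding corner of $A'$. The corners of $A'$ in $[0,j]$ are unchanged data points, so $A=A'$ on $[0,j]$. On $[j,k]$ the function $A'$ is linear, while $A$ is concave and lies below it. Therefore $j$ is also a corner of $A$, and the slopes of $A'$ are at least those of $A$ throughout $[0,k]$.

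Now $q$ is the number of unit intervals on which the slopes of $A_B$ and $A_S$ sum to more than one. Thus $\min(q',k)\ge\min(q,k)$, which settles the indicator.

If $q'\ge k$, then $x'_k=1$. If $q\le j$, then $x_k=0$. In the remaining case $j<q\le q'<k$, we have $\xi\ge j$, and Markov's inequality gives
$$x_k\le\frac{q-j}{k-j}\le\frac{q'-j}{k-j}=x'_k.$$

*Step 3: The mechanism is truthful and anonymous.*

An increase in $i$'s bid can be decomposed into two kinds of move. Either his bid rises while his rank stays fixed, or he exchanges ranks with an equal bid just above him. Step 1 applies whatever the order among equal bids. Neither kind of move changes $u_i$ or $\beta_i$.

If his bid rises while he is a marker, Step 2 shows that he remains selected if he was selected before. By Step 1, he continues to trade.

Any other move leaves the plan unchanged and weakly improves his rank. If he is on the absorbing side, $D$ is unchanged, because it depends only on the plan and on the other side's bids. If he is not, he trades according to (3), whose right side is nonincreasing in $k$. In both cases he cannot lose a trade. So $X_i$ is nondecreasing in $v_i$, and the mechanism is truthful.

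Equal bids have equal tickets and equal weights, so $D$ does not depend on how ties are broken. Consequently, whenever $i$'s bid is not tied, $X_i$ depends only on that bid and on the unordered lists of other bids on the two sides. His threshold therefore depends only on those lists. His payoff is $\max\{v_i-t_i,0\}$, and anonymity follows.

*Step 4: Two estimates.*

From now on $F,H\in\mathcal D(K)$, and implicit constants depend only on $K,M_0,N_0$. We may take $n$ large and ignore ties. Let
$$\psi_\sigma(v)=v-\frac{1-G_\sigma(v)}{G'_\sigma(v)},\qquad L_\sigma(s)=\pi_\sigma(\lambda_\sigma)-R_\sigma(s)+\lambda_\sigma s\ \ge0.$$
The functions $\psi$ and $P$ are bounded and Lipschitz, and $R'=\psi\circ P$. So $L'$ has a Lipschitz constant $\Gamma=O(1)$. Also, $L'(0)=\lambda-1\le0$ and $L'(1)=\lambda+1/G'(0)\ge1/(1+K)$.

These signs imply that $s-L'(s)/\Gamma$ lies in $[0,1]$. The value of $L$ there is nonnegative and at most $L(s)-L'(s)^2/(2\Gamma)$. Hence $L'(s)^2\le2\Gamma L(s)$, and
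$$L(s')\le2L(s)+\Gamma(s'-s)^2.\tag{5}$$
Furthermore, $L'$ vanishes at every zero of $L$, so these zeros are bounded away from $1$.

Next, define
$$e=1+\sum_\sigma\sup_{I,W}\Big|\#\{i\text{ on side }\sigma:v_i\in I,\ \{nv_i\}\in W\}-n_\sigma G_\sigma(I)|W|\Big|,$$
where $I$ ranges over intervals and $W$ over arcs. The density varies by at most $K/n$ on each cell of length $1/n$. Thus $\Pr(v_i\in I,\{nv_i\}\in W)=G(I)|W|+O(1/n)$.

We now use Kiefer's inequality [13]. For $m$ independent draws from any distribution on the plane, the empirical and true distribution functions differ somewhere by more than $y/\sqrt m$ with probability at most $C_0\exp(-y^2)$, where $C_0$ is absolute. Applied to the points $(v_i,\{nv_i\})$, it gives
$$Ee=O(\sqrt n),\qquad\Pr(e>d/2)=O(\exp(-cn^{1/3}))\tag{6}$$
for some $c>0$. When $e\le d/2$, each side has discrepancy at most $2(e-1)\le d-2$, so every $\beta_i$ is zero.

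*Step 5: The profit bound.*

The expected charge of trader $i$ is $E[\psi_\sigma(v_i)X_i]$. By market clearing, expected profit is therefore the expectation of
$$\Phi=\sum_\sigma\ \sum_{i\text{ on side }\sigma}(\psi_\sigma(v_i)-\lambda_\sigma)X_i.$$
Since $\psi$ has bounded variation, summation by parts gives, simultaneously for all $I$ and $W$,
$$\sum_{v_i\in I,\ \{nv_i\}\in W}(\psi(v_i)-\lambda)=n_\sigma|W|\int_I(\psi-\lambda)\,dG+O(e).\tag{7}$$
The integral over $[P(s),1]$ equals $\pi(\lambda)-L(s)$. The bid of rank $\kappa$ equals $P(\kappa/n_\sigma)+O(e/n)$.

Suppose $e\le d/2$. On the rationed side, those who trade are the top $k_-g+r$ ranks, together with those among the next $(k_+-k_-)g$ ranks whose $\{nv_i\}$ lies in an arc of length $\rho$. By (7), this side contributes
$$n_\sigma\pi_\sigma(\lambda_\sigma)-n_\sigma E_\xi L_\sigma\big((g\xi_\sigma+r)/n_\sigma\big)+O(e)$$
to $\Phi$, where $E_\xi$ averages over the plan with the bids held fixed. On a side that is not rationed, $\xi_\sigma=q$, and the same formula holds with the number of trades in place of $g\xi_\sigma+r$. By (4), that number is within $g$ of $gq$. Applying (5),
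$$\Phi\ge V-2\Lambda-O(e+g^2/n),\qquad\text{where }\Lambda=\sum_\sigma n_\sigma E_\xi L_\sigma(g\xi_\sigma/n_\sigma).\tag{8}$$

It remains to bound $\Lambda$. For any pair of lotteries with a common mean $q$,
$$\Lambda=V-\sum_\sigma n_\sigma E_\xi R_\sigma(g\xi_\sigma/n_\sigma)+gq.$$
Also, $n_\sigma R_\sigma(gk/n_\sigma)=gka_k^\sigma+O(e)$. Since the plan maximizes (2), it minimizes $\Lambda$ up to an error $O(e)$.

For comparison, take the variables in (1) and round $n_\sigma s_\sigma/g$ randomly to an adjacent integer, preserving its mean. The result is at most $J_\sigma$ for large $n$, because the zeros of $L_\sigma$ are bounded away from $1$. By (5), this pair has $\Lambda=O(g^2/n)$.

Thus $\Phi\ge V-O(e+n^{1/3})$ whenever $e\le d/2$. At all other profiles $|\Phi|=O(n)$. By (6), $E\Phi\ge V-O(\sqrt n)$, and Theorem 1 completes the proof. ∎

**Remark 1** Suppose a truthful mechanism always serves the highest bids on each side. Taking $W$ to be the whole circle in (7) shows that it earns at most $U+O(\sqrt n)$ when $F,H\in\mathcal D(K)$. Theorem 3 below implies that $U/V$ can be arbitrarily close to $1/2$ for smooth densities. So it is essential that our mechanism sometimes prefers a lower bid to a higher one. This does not contradict Ashlagi and Serizawa, because the volume of trade is free to move within the window (4).

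**Remark 2** When $M=N$ and $K$ is large enough, every truthful mechanism loses order $\sqrt n$ on $\mathcal D(K)$, even with names and lotteries. The proof is a standard two-point argument, as in [12].

Give both sides the same bid distribution $G$, so that $\lambda_B=\lambda_S=1/2$. Start from the uniform distribution and smoothly flatten the peak of $(p-\frac12)(1-G(p))$, so that it is maximal on a short interval. Choose smooth bumps $b_+,b_-$ of height one with disjoint supports in that interval. Adding $\pm\delta(b_+-b_-)$ to this function defines distributions $G_\pm\in\mathcal D(K)$, for a fixed $K$ and all small $\delta$.

Under $G_\pm$, a threshold outside the support of $b_\pm$ loses at least $\delta$ relative to $\pi(1/2)$. The squared Hellinger distance between $G_+$ and $G_-$ is $O(\delta^2)$. For $\delta=c/\sqrt n$ with $c$ small, the two laws of the other traders' bids are therefore within $1/2$ in total variation. So under one of the two distributions, expected profit is at most $V-n\delta/4$.

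On the other hand, an informed broker can post the optimal price to buyers and procure the required units by a Vickrey auction. The quantile of each seller's threshold then differs from the optimal one by $O(1/n)$ in mean square. By (5), $\Pi^*\ge V-O(1)$.

## 4 Uniform Guarantees

The constant in Theorem 2 depends on $K$. We now show that no deterministic, anonymous mechanism can avoid such dependence, and we determine what can be guaranteed without it.

In the *best-spread mechanism*, let $a_k$ and $b_k$ now denote the $k$th highest bids of buyers and of sellers. Put $Z_0=0$ and $Z_k=k(a_k+b_k-1)$. Let $Q$ be the smallest maximizer of $Z_k$. The $Q$ highest ranks on each side trade and are charged their thresholds. This is a two-sided version of the monopolistic price rule of Lavi, Sattath and Zohar [14], with their "strategic prices" as charges.

**Theorem 3** *(a) The best-spread mechanism is deterministic, anonymous and truthful. For all $F,H$ with positive densities, it earns at least $U-C\sqrt n\ge\frac12\Pi^*-C\sqrt n$ in expectation, where $C$ is an absolute constant.*

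*(b) For every $\alpha>1/2$ there is $c>0$ such that the following holds for all sufficiently large $\tau$. For every deterministic, anonymous, truthful mechanism, there are $F,H$ with positive, infinitely differentiable densities under which its expected profit is at most $\alpha\Pi^*-cn$.*

**Proof:** We begin with (a). Raising a bid at a fixed rank $k$ raises only $Z_k$, so $Q$ either stays put or becomes $k$. Truthfulness and anonymity follow as in Step 3 above.

Let $e$ now be one plus the sum, over the two sides, of $n_\sigma$ times the largest error of the empirical distribution function. By [13], $Ee=O(\sqrt n)$ with an absolute constant. We claim that, almost surely, every buyer's threshold $t$ satisfies
$$Mt(1-F(t))\ge Qa_Q-2e,\tag{9}$$
where $Qa_Q=0$ if $Q=0$. That case is trivial, so suppose $Q\ge1$.

First, $t\le a_Q$. This is clear for the buyer of rank $Q$. If a higher buyer lowers his bid to just above $a_Q$, he lowers only terms $Z_k$ with $k<Q$, and he still trades. If a lower buyer raises his bid to just above $a_Q$, he raises $Z_Q$ and leaves earlier terms unchanged, so he too trades.

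If $t=a_Q$, then $M(1-F(t))\ge Q-e$ and (9) holds. If $t<a_Q$, replace the buyer's bid by $t$ and use primes for the new profile. Some maximizer $k\ge1$ of $Z'_k$ has $a'_k=t$. Otherwise the quantity and the cutoff bid would be constant for all his bids near $t$, with the cutoff different from $t$. His allocation would then not switch at $t$ (and if $t=0$, he would lose with small bids).

Changing one bid moves each rank by at most one, so $a'_{Q-1}\ge a_Q>t$ when $Q\ge2$. It follows, also when $Q=1$, that $k\ge Q$ and $Z'_k\ge Z'_{Q-1}\ge Z_Q-1$. Therefore
$$kt=Z'_k+k(1-b_k)\ge Z_Q-1+Q(1-b_Q)=Qa_Q-1.$$
At least $k-1$ of the original bids are at least $t$, so $M(1-F(t))\ge k-e$. This proves (9).

The same inequality holds for sellers. Summing expected charges, expected profit is at least $E[Z_Q-4e]$. At the spread that attains $U$, the number of willing traders on each side is within $e$ of its mean, so $Z_Q\ge U-e$. Part (a) now follows from Theorem 1.

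We turn to (b), and may assume $\alpha\le1$. Fix $0<\varepsilon<\min\{1/4,N_0/M_0\}$ and $0<\eta<\varepsilon$. We construct distributions with four clusters:

- A buyer is *high*, with value in $[1-\eta,1]$, with probability $\varepsilon^2$. Otherwise he is *low*, with value in $[\varepsilon-\eta,\varepsilon]$.
- A seller is *cheap*, with cost in $[0,\eta]$, with probability $\varepsilon M/N$. Otherwise he is *dear*, with cost in $[1-\eta,1]$.

The mechanism will determine where the mass lies within each cluster.

First, we make the low bids indistinguishable. By anonymity, away from ties all buyers share one threshold function, and it is symmetric in the other buyers' bids. Let $\chi$ be the indicator that this threshold exceeds $\varepsilon$.

Choose $m\ge n^2/\eta$. Draw $m$ points uniformly from each of the high, cheap and dear intervals, and $m'$ points from the low interval, where $m'$ is specified below. Almost surely the points are distinct, and every vector of $M-1$ distinct buyer points and $N$ distinct seller points is a Lebesgue point of $\chi$. Fix such a draw.

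Color each set $T$ of at most $M-1$ low points by the table of values $\chi(T\cup Y,\mathbf c)$. Here $Y$ ranges over sets of $M-1-|T|$ high points, and $\mathbf c$ over vectors of $N$ distinct seller points. The number of colors does not depend on $m'$. Ramsey's theorem [19] says that, if $m'$ is large enough, there are $m$ low points among whose subsets the color depends only on size. Keep only those points. We may then write $\chi(Y,\mathbf c)$, omitting $T$. Set $\chi(Y,\mathbf c)=1$ if the list $Y$ has $M$ entries or if $Y$ or $\mathbf c$ has a repetition.

Second, we define the distributions. Each trader draws a cluster, then one of its $m$ points uniformly, and then adds uniform noise from $[-\zeta,\zeta]$. The chosen points are distinct with probability at least $1-\eta$. For small $\zeta$, the Lebesgue point property ensures that, except with a further probability $\eta$, the noise changes no buyer's value of $\chi$.

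Let $F$ and $H$ have positive, infinitely differentiable densities within total variation $\eta/n$ of these laws. Under a suitable coupling, all reports agree with those just described except with probability $\eta$. Call the intersection of these three events *good*. It has probability at least $1-3\eta$.

Third, we bound the profit. Let $Y$ be the list of high points chosen, $Y_{-i}$ the list chosen by buyers other than $i$, and $\nu$ the number of cheap sellers. On the good event, a high buyer $i$ pays at most $\chi(Y_{-i},\mathbf c)+\varepsilon$. All low buyers see the same $Y$. So none of them trades if $\chi(Y,\mathbf c)=1$, and otherwise each pays at most $\varepsilon$. A dear seller who trades must receive more than $\varepsilon$, and no seller receives a negative amount. Profit is therefore at most
$$\sum_{i\text{ high}}\chi(Y_{-i},\mathbf c)+\varepsilon|Y|+\varepsilon\nu\,(1-\chi(Y,\mathbf c)).\tag{10}$$
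Off the good event, it is at most $M$.

Let $p=E\chi(Y_{-1},\mathbf c)$. The first term of (10) has mean $M\varepsilon^2p$. Since $Y=Y_{-1}$ unless buyer 1 is high, $E\chi(Y,\mathbf c)\ge p-\varepsilon^2$. Also, $E|\nu-\varepsilon M|\le\sqrt M$. The terms in $p$ cancel, and expected profit is at most
$$M\varepsilon^2(1+\varepsilon+\varepsilon^2)+\sqrt M+3\eta M.\tag{11}$$

Finally, consider prices at the lower ends of the high, low and cheap clusters of bids. They give
$$V\ge M\min_{0\le\lambda\le1}\big[\max\{\varepsilon^2(1-\lambda),\,\varepsilon-\lambda\}+\varepsilon\lambda\big]-2\eta n=\frac{2M\varepsilon^2}{1+\varepsilon}-2\eta n,$$
the minimum being at $\lambda=\varepsilon/(1+\varepsilon)$. By Theorem 1 and (11), $\alpha\Pi^*$ exceeds expected profit by at least
$$M\varepsilon^2\Big[\frac{2\alpha}{1+\varepsilon}-(1+\varepsilon+\varepsilon^2)\Big]-5\eta n-2\sqrt n.$$
Choose $\varepsilon$ so that the bracket is positive, then $\eta$ small, and then $\tau$ large. ∎

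**Remark 3** Either names or lotteries remove the factor of one half, by the usual sampling argument. Divide each side into two fixed halves, as in [4]. In each half-market, compute the price lotteries (1) from the linearly interpolated empirical distributions of the other half. Assign the prices by name in the required proportions, and ration the long side by name. This mechanism is deterministic and truthful.

Changing the distribution functions by at most $\delta$ changes $V/n$, and each acceptance probability, by at most $\delta$. By [13], the mechanism therefore earns $\Pi^*-O(\sqrt n)$ uniformly over all positive densities. Assigning the names at random makes it anonymous in distribution.

## 5 Conclusion

For a given pair of positive Lipschitz densities, a broker in a large market needs neither names nor lotteries. If she wants a guarantee before knowing how concentrated the densities may be, she needs one or the other, and giving up both can cost her half her profit.

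Several issues remain open. First, our bounds concern expected profit, and we have not required the broker to avoid a deficit at every profile. Second, the blocks in Theorem 2 are wide, so the result is informative only in very large markets. Finally, a fixed volume of trade rules out anonymous deterministic rationing, while a window of order $n^{2/3}$ permits it. We do not know how narrow that window can be made.
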